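# Compensator-based inference with a fitted baseline: the middle-third rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without background-only data, the signal test of Banerjee and Algeri (2026a,b) is valid when a parameter called *the compensator* is nonpositive. They secure this by adding bumps to a fitted baseline and judging their size by eye. We ask when the fit alone is enough. We consider log-convex backgrounds, which in log-energy include superpositions of power laws. A fitted exponential baseline lies above every such background precisely on an explicit convex set, the *kern* of structural mechanics. For a flat baseline on an interval, this set is the middle third. For signals at any location and in any dimension, we construct a test from sparse Poisson counts that is valid over this class and has optimal local power at the baseline. For a narrow signal centred in the kern, it is as powerful as the best parametric test. Finally, when a $p$-component mixture is fitted to an arbitrary mixture, the kern splits into $2p-1$ windows, which are alternately always conservative and always anti-conservative.

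## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be a compact box, divided by a regular grid into $k$ congruent bins $\Delta_i$ with centres $x_i$ and diameter $\rho_k\to0$. We observe independent Poisson counts $n_i$ with
$$
E[n_i]=Tf_i,\qquad f_i=\int_{\Delta_i}f(x)\,dx,\qquad f=(1-\eta)f_b+\eta f_s. \tag{1}
$$
The signal density $f_s$ is known and continuous, the background density $f_b$ is unknown, and $\eta\in[0,1)$. The corresponding distributions are $F$, $F_s$ and $F_b$. We wish to test
$$
H_0:\eta=0\quad\text{versus}\quad H_1:\eta>0 \tag{2}
$$
with no background-only sample, in the sparse regime
$$
T/k\to c\in(0,\infty). \tag{3}
$$

Banerjee and Algeri (2026a,b) postulate a background density $g$, with distribution $G$, and work with the score $S=f_s/g-1$. Writing $\|\cdot\|_G$ for the $L_2(G)$ norm, the quantity they estimate is
$$
\theta_0=\frac{\int S\,dF}{\|S\|_G^2}=\eta+(1-\eta)\frac{\delta}{\|S\|_G},
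\qquad
\delta=\frac1{\|S\|_G}\int\Big(\frac{f_b}{g}-1\Big)dF_s. \tag{4}
$$
The parameter $\delta$ is the compensator. Inference based on $\theta_0$ is conservative when $\delta\le0$, and it produces false discoveries in large samples when $\delta>0$.

To obtain $\delta\le0$ when $d=1$, they fit a baseline to the data and add two Gaussian bumps around the signal. The weight $\lambda$ of the bumps is chosen visually, and it matters. In their example, the $p$-value moves from about $10^{-6}$ to about $0.1$ as $\lambda$ goes from $0.03$ to $0.07$. Moreover, by (4), a fixed $g$ with $\delta<0$ hides every signal with $\eta<|\delta|/(\|S\|_G+|\delta|)$, however large the sample. We therefore ask: *for which signals does the fitted baseline, with nothing added, have a nonpositive compensator under every background of a given qualitative shape?*

The closest earlier results concern sign changes. Shaked (1980) shows that a mixture from a one-parameter exponential family crosses the member with the same mean twice. Lindsay and Roeder (1997) give the corresponding pattern for finite mixtures fitted by moments. The crossing points depend on the unknown background, so the pattern alone does not determine the sign of $\delta$. Townsend et al. (2026) propose exponential mixtures as background models and measure their spurious signal by simulation. On the half-line, the limiting form of our pointwise inequality is $f_b(x)\le\mu^{-1}e^{-x/\mu}$ for $\mu\le x\le2\mu$, where $\mu$ is the mean. It belongs with the reliability bounds of Barlow and Marshall (1967), and we claim no novelty for that case.

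Section 2 gives necessary and sufficient conditions for $\delta\le0$ in any dimension. Section 3 derives a locally optimal test for a signal at any location, and Section 4 treats baselines with several components.

## 2 The sign of the compensator under a fitted baseline

Fix $\kappa\ge0$ and consider the baseline densities
$$
q_\alpha(x)=\exp\{\alpha^Tx-\kappa|x|^2/2-\psi(\alpha)\},\qquad x\in\mathcal X,\quad \alpha\in\mathbb R^d,
$$
where $\psi(\alpha)$ normalizes. Convex functions are understood to be continuous. Let $\mathcal F_\kappa$ be the class of positive densities $f_b$ for which $\log f_b+\kappa|x|^2/2$ is convex. Then $f_b/q_\alpha$ is convex for every $f_b\in\mathcal F_\kappa$ and every $\alpha$.

When $x$ is log-energy and $\kappa=0$, the baseline is a power law. The class $\mathcal F_0$ consists of the spectra that never steepen, and it includes sums of any number of power laws. A positive $\kappa$ allows a bounded amount of steepening. Every positive $C^2$ density belongs to some $\mathcal F_\kappa$, so $\kappa$ can serve as a sensitivity parameter.

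Write $q=q_\alpha$ and let $Q$ be its distribution. The baseline closest to $F$ in Kullback–Leibler divergence is the one with the same mean. Under $H_0$, the backgrounds whose fitted baseline is $q$ are therefore
$$
\mathcal F(q)=\{f_b\in\mathcal F_\kappa:\ F_b\text{ and }Q\text{ have the same mean}\}.
$$

For a distribution $P$ on $\mathcal X$ with mean $\mu_P$ and nonsingular covariance $\Sigma_P$, define
$$
K_P(x,y)=1+(x-\mu_P)^T\Sigma_P^{-1}(y-\mu_P),
$$
$$
\operatorname{kern}(P)=\{x:\ K_P(x,y)\ge0\text{ for all }y\in\operatorname{supp}P\}.
$$
The set and its name come from mechanics. For uniform $P$, it is the region in which a load can be placed on a column without putting any part of the cross-section in tension (see, e.g., Timoshenko, 1955). The property we need is the following, proved in Appendix A.1.

**Lemma 1.** *The set $\operatorname{kern}(P)$ is a convex neighbourhood of $\mu_P$ contained in the convex hull of $\operatorname{supp}P$. For $x\in\operatorname{kern}(P)$ and convex $\varphi$,*
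$$
\varphi(x)\le\int\varphi(y)K_P(x,y)\,dP(y).
$$

When $\mathcal X=[a,b]$ and $Q$ has mean $\mu$ and variance $\sigma^2$,
$$
\operatorname{kern}(Q)=\Big[\mu-\frac{\sigma^2}{b-\mu},\ \mu+\frac{\sigma^2}{\mu-a}\Big]. \tag{5}
$$
For uniform $Q$ this is the middle third of $[a,b]$. When $d>1$, $Q$ is a product measure. Its kern is the convex hull of the $d$ marginal intervals (5), laid along the coordinate directions through $\mu_Q$.

Let $\mu_s$ be the mean of $F_s$, and put
$$
w=f_s/q,\qquad \ell=K_Q(\mu_s,\cdot).
$$
The function $\ell$ is the affine least-squares fit to $w$ in $L_2(Q)$. For $d=1$, call $w$ *bell-shaped* if it is convex, concave and convex on three consecutive closed intervals, possibly degenerate, that cover $[a,b]$. This holds, for example, for a Gaussian signal of variance less than $1/\kappa$.

**Proposition 1.** *Take $g=q$ in (4).*

*(a) For $x\in\mathcal X$, the inequality $f_b(x)\le q(x)$ holds for all $f_b\in\mathcal F(q)$ if and only if $x\in\operatorname{kern}(Q)$.*

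*(b) The compensator is nonpositive for all $f_b\in\mathcal F(q)$ if and only if*
$$
\int\varphi\,dF_s\le\int\varphi\,\ell\,dQ\qquad\text{for every convex }\varphi. \tag{6}
$$
*Condition (6) holds if $F_s$ is supported in $\operatorname{kern}(Q)$, and fails if $\mu_s\notin\operatorname{kern}(Q)$.*

*(c) If $d=1$ and $w$ is bell-shaped, (6) holds if and only if $\ell(a)\ge w(a)$ and $\ell(b)\ge w(b)$. If also $f_s(a)=f_s(b)=0$, then (6) holds if and only if $\mu_s$ lies in the interval (5).*

The proof is in Appendix A.2. It also shows that (6) gives $\delta\le0$ when $\eta>0$ and $q$ is fitted to $F$.

The conditions involve only the signal and the fitted baseline, so they can be checked without knowing $f_b$. In the last statement of (c), only the signal's mean matters, and its width plays no role.

When $\mu_s$ is outside the kern, the failure is caused by ordinary backgrounds. For $d=1$ and $\kappa=0$, the proof gives $\delta>0$ for a broken power law with an arbitrarily slight break.

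## 3 Bump hunting at an arbitrary location

When (6) fails, the score must be changed. Let $\mathcal C$ be the closure of the cone of convex functions in $L_2(Q)$. Let $\varphi^*$ be the projection of $w$ on $\mathcal C$, and set
$$
R=w-\varphi^*,\qquad I_\alpha=\|R\|_Q^2.
$$
We have $I_\alpha>0$ unless $w$ is convex. Proposition 3 will show that $I_\alpha$ is the information available for (2) when $f_b$ is only known to lie in $\mathcal F_\kappa$. If $f_b$ were known to belong to the baseline family, the information would be
$$
I^{\rm par}_\alpha=\|w-\ell\|_Q^2=\|S\|_Q^2-(\mu_s-\mu_Q)^T\Sigma_Q^{-1}(\mu_s-\mu_Q).
$$

**Proposition 2.** *(a) We have $I_\alpha\le I_\alpha^{\rm par}$, with equality if and only if (6) holds. In that case $\varphi^*=\ell$.*

*(b) There is a unique affine function $L$ such that $dP=L_+\,dQ$ is a probability measure with mean $\mu_s$, where $L_+=\max(L,0)$. Put $D=\{x\in\mathcal X:L(x)\ge0\}$, and suppose that either*

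- *$F_s$ is supported in $\operatorname{kern}(P)$, or*
- *$d=1$, and $w$ is bell-shaped and vanishes outside the interior of $D$.*

*Then*
$$
\varphi^*=L_+,\qquad I_\alpha=\int\frac{f_s^2}{q}\,dx-L(\mu_s).
$$

The proof is in Appendix A.3. The set $\operatorname{kern}(P)$ is a neighbourhood of $\mu_s$ that depends on the signal only through $\mu_s$. Part (b) therefore covers every sufficiently narrow signal with a given mean.

If $\mu_s\in\operatorname{kern}(Q)$, then $L=\ell$. Hence, in every dimension, a narrow signal satisfies (6) exactly when its mean is in the kern. Otherwise $L$ is the least-squares fit to $w$ on $D$, and $R$ vanishes off $D$. The correction is then to *discard the data beyond a hyperplane*. For a flat baseline on $[0,1]$ and $\mu_s<1/3$, one finds $D=[0,3\mu_s]$ and $L(\mu_s)=4/(9\mu_s)$. Here $L_+$ is the classical triangular stress profile of a joint that cannot carry tension.

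We now turn to the counts. Put
$$
s_i=\int_{\Delta_i}f_s\,dx,\qquad b_i=\int_{\Delta_i}f_b\,dx,\qquad q_{\alpha i}=\frac{q_\alpha(x_i)}{\sum_jq_\alpha(x_j)}.
$$
For $\kappa=0$, the $q_{\alpha i}$ are the exact bin probabilities of the baseline. Let $\mathcal C_k$ be the closed convex cone of vectors $(\varphi(x_i))_{i\le k}$, with $\varphi$ convex on the convex hull of the centres. Define
$$
u_\alpha=\arg\min_{u\in\mathcal C_k}\sum_iq_{\alpha i}\Big(\frac{s_i}{q_{\alpha i}}-u_i\Big)^2,
\qquad
r_{\alpha i}=\frac{s_i}{q_{\alpha i}}-u_{\alpha i}.
$$
This is a weighted convex regression of known quantities. The next lemma, proved in Appendix A.4, shows that the resulting compensator has the right sign exactly, at every bin size.

**Lemma 2.** *For every $k$, every $\alpha$ and every $f_b\in\mathcal F_\kappa$, we have $\sum_ib_ir_{\alpha i}\le0$.*

Let $\widehat\alpha$ maximize $\sum_in_i\log q_{\alpha i}$, and define
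$$
\mathcal Z=\frac{\sum_in_i\,r_{\widehat\alpha i}}{\big(\sum_in_i\,r_{\widehat\alpha i}^2\big)^{1/2}}, \tag{7}
$$
with $\mathcal Z=0$ when this is undefined. If $u_{\widehat\alpha}$ is affine, the likelihood equations reduce the numerator to $\sum_in_i(s_i/q_{\widehat\alpha i}-1)$. This is the score sum of Banerjee and Algeri (2026b) with $\lambda=0$, with bin ratios in place of midpoint values.

To express uniform validity, we let the background vary with $k$. Call a sequence in $\mathcal F_\kappa$ *regular* if it is uniformly bounded away from zero and infinity and its fitted parameter converges to some $\alpha$ with $I_\alpha>0$. Let $\Phi$ be the standard normal distribution function.

**Proposition 3.** *Assume (3).*

*(a) If $\eta=0$, then $\limsup\mathbb P(\mathcal Z>z)\le1-\Phi(z)$ for every $z$ and along every regular sequence of backgrounds.*

*(b) Let $f_b=q_\alpha$ with $I_\alpha>0$, and let $\eta=h/\sqrt T$ with $h\ge0$. If $\kappa=0$ or $\sqrt T\rho_k^2\to0$, then*
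$$
\mathcal Z\xrightarrow{d}\mathcal N\big(h\sqrt{I_\alpha},1\big).
$$

*(c) Suppose a sequence of tests has asymptotic level at most $\gamma\in(0,1)$ along every regular sequence of backgrounds. Against the alternatives in (b), the upper limit of its power is at most $\Phi\big(h\sqrt{I_\alpha}-\Phi^{-1}(1-\gamma)\big)$. This holds even for tests that use the unbinned events.*

The proof is in Appendices A.5 and A.6. Part (c) uses the standard least-favourable-direction argument (van der Vaart, 1998, Chs. 15 and 25). When $\kappa>0$ and $\rho_k\asymp k^{-1/d}$, the condition in (b) means $d\le3$. Parts (a) and (c) hold in all dimensions.

Thus $1-\Phi(\mathcal Z)$ is an asymptotically valid $p$-value, and no variance correction for $\widehat\alpha$ is needed. Propositions 2 and 3 also show that enlarging the null from the baseline family to $\mathcal F_\kappa$ costs no local power if and only if (6) holds.

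Optimality is claimed at the baseline densities only. At the other extreme, suppose that $f_b$ and $f_s$ are $C^2$ and that $\log f_b+\kappa|x|^2/2$ has a positive definite Hessian on $\mathcal X$. Then $f$ itself lies in $\mathcal F_\kappa$ for small $\eta$, so a weak signal cannot be distinguished from the null. We make no optimality claim for intermediate cases such as broken power laws.

### 3.1 Case study: the Fermi LAT line

Consider the nominal densities in the Fermi Large Area Telescope example of Banerjee and Algeri (2026b). The numbers below are computed from these densities, and we do not reanalyse the simulated events. Here $x\in[0,\log35]$ is log-energy and $f_b(x)\propto e^{-1.4x}$. The signal is a Gaussian line at $3.5$ GeV with standard deviation $0.35$ GeV.

Take $\kappa=0$ and $\alpha=-1.4$. Then $\mu=0.690$ and $\sigma^2=0.422$, and (5) gives
$$
\operatorname{kern}(Q)=[0.542,\ 1.301],\qquad\text{that is, }1.72\text{ to }3.67\text{ GeV}.
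$$
The signal mean $\mu_s=1.248$ lies in this interval, although part of the line lies outside it.

The function $w$ is bell-shaped. Indeed, with $E=e^x$,
$$
\frac{w''}{w}=\Big\{2.4-\frac{E(E-3.5)}{0.35^2}\Big\}^2-\frac{E(2E-3.5)}{0.35^2}.
$$
This quartic is positive at $E=0$ and at $\pm\infty$. It is negative at both roots of the expression in braces, which have opposite signs. It therefore has exactly two positive roots.

At the endpoints, $\ell(0)=0.088$ and $\ell(\log35)=4.79$, while $w<10^{-10}$. By Proposition 1(c), the fitted power law has $\delta\le0$ for *every* log-convex background with this mean. No dominating term is required. The baseline $(1+x)^{-(\alpha+1)}$ used in the original sensitivity analysis is a different family, to which this conclusion does not apply.

Finally, $\|S\|_Q^2\approx10.7$ and $I_\alpha\approx9.9$. For comparison, take the two-sample statistic of Banerjee and Algeri (2026b) with $g=f_b$, $N=2338$ physics events and $M=4427$ background-only events. Its information per physics event is $\|S\|_Q^2M/(M+N)\approx7.0$. In this example, log-convexity supplies more information than the background-only sample.

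## 4 Baselines with several components

A common response to a poor fit is to add components. Let $\mathcal X=[a,b]$ and
$$
g=\sum_{j=1}^p\pi_jq_{\alpha_j},
$$
with distinct $\alpha_j$ and positive weights summing to one. Let $V$ be the $2p$-dimensional space spanned by the functions $q_{\alpha_j}/g$ and $xq_{\alpha_j}/g$. It contains the constants. Under $H_0$, the population likelihood equations for the weights and exponents are equivalent to
$$
\int v\,dF_b=\int v\,dG\qquad\text{for all }v\in V. \tag{8}
$$

Let $\mathcal M(g)$ be the set of mixtures $f_b=\int q_\alpha\,dH(\alpha)$ that satisfy (8), where $H$ is a compactly supported distribution on $\mathbb R$. Let $K(x,y)=\sum_lv_l(x)v_l(y)$, where $\{v_l\}$ is an orthonormal basis of $V$ in $L_2(G)$.

**Proposition 4.** *The functions $K(a,\cdot)$ and $K(b,\cdot)$ each have exactly $2p-1$ zeros in $(a,b)$. Denoting them by $y_j$ and $z_j$, respectively,*
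$$
z_1<y_1<z_2<y_2<\dots<z_{2p-1}<y_{2p-1}.
$$
*For every $f_b\in\mathcal M(g)$,*
$$
(-1)^j\{f_b(x)-g(x)\}\ge0\qquad\text{for }x\in[z_j,y_j],
$$
*and the inequality is strict on $(z_j,y_j)$ unless $f_b=g$. At every other $x\in(a,b)$, the difference $f_b(x)-g(x)$ takes both signs as $f_b$ ranges over $\mathcal M(g)$.*

The proof is in Appendix A.7. The windows depend on the fitted model alone, and for $p=1$ the single window is (5). A signal supported in an odd window always has $\delta\le0$. A signal supported in an even window has $\delta>0$ *whenever the fit is not exact*.

Adding a component can therefore reverse the sign of the compensator. Take $\mathcal X=[0,1]$, $\kappa=0$ and $p=2$, and let both exponents tend to zero. Then $V$ tends to the space of cubic polynomials, and the endpoints of the windows tend to the Gauss–Radau nodes, as shown in Table 1. The centre of the range is always safe with one component and unsafe with two.

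| Components | Always $f_b\le g$ | Always $f_b\ge g$ |
|---|---|---|
| $p=1$ | $[1/3,\ 2/3]$ | no window |
| $p=2$ | $[0.089,\ 0.212]$ and $[0.788,\ 0.911]$ | $[0.409,\ 0.591]$ |

*Table 1: The windows of Proposition 4 on $[0,1]$ in the limit of a flat baseline.*

## A Proof of main results

### A.1 Proof of Lemma 1

For every affine $A$, direct calculation gives $\int K_P(x,y)A(y)\,dP(y)=A(x)$. The kern is an intersection of half-spaces, and it contains a ball around $\mu_P$ because $\operatorname{supp}P$ is bounded. For $x$ in the kern, $K_P(x,\cdot)\,dP$ is a probability measure on $\operatorname{supp}P$ with mean $x$. This places $x$ in the convex hull of the support, and Jensen's inequality gives the last assertion. $\square$

### A.2 Proof of Proposition 1

*Sufficiency in (a) and (b).* Let $f_b\in\mathcal F(q)$ and $x\in\operatorname{kern}(Q)$. Lemma 1, applied to the convex function $f_b/q$, gives
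$$
\frac{f_b(x)}{q(x)}\le\int K_Q(x,y)\,dF_b(y)=K_Q(x,\mu_Q)=1.
$$
Likewise, (6) gives $\int(f_b/q)\,dF_s\le\int\ell\,dF_b=1$, so $\delta\le0$.

If instead $\eta>0$ and $Q$ has the mean of $F$, then $\int\ell\,dF=1$. Since $\ell(\mu_s)\ge1$,
$$
(1-\eta)\int\ell\,dF_b=1-\eta\ell(\mu_s)\le1-\eta,
$$
and (6) again gives $\delta\le0$.

If $F_s$ is supported in the kern, integrating Lemma 1 with respect to $F_s$ gives (6), because $K_Q$ is affine in $x$.

*Necessity in (a) and (b).* Fix a convex $\varphi$. We seek an affine $A_\epsilon$ such that $f_\epsilon=q\exp(\epsilon\varphi-A_\epsilon)$ has mass one and mean $\mu_Q$. These $d+1$ equations hold at $\epsilon=0$ with $A_0=0$. Their Jacobian in the coefficients of $A$ is, up to sign, the Gram matrix of $(1,x)$ in $L_2(Q)$, which is invertible. The implicit function theorem gives a smooth solution, with
$$
A_\epsilon(x)=\epsilon\int K_Q(x,y)\varphi(y)\,dQ(y)+O(\epsilon^2).
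$$
For small $\epsilon>0$ we thus have $f_\epsilon\in\mathcal F(q)$ and, uniformly in $x$,
$$
\frac{f_\epsilon(x)}{q(x)}-1=\epsilon\Big\{\varphi(x)-\int K_Q(x,y)\varphi(y)\,dQ(y)\Big\}+O(\epsilon^2). \tag{9}
$$
If $\varphi$ violates (6), integrating (9) with respect to $F_s$ gives $\delta>0$ for small $\epsilon$.

If $x\notin\operatorname{kern}(Q)$, take $\varphi=(-K_Q(x,\cdot))_+$. The expression in braces equals $\varphi(x)+\|\varphi\|_Q^2>0$, which completes (a). If $\mu_s\notin\operatorname{kern}(Q)$, then $\varphi=(-\ell)_+$ makes the left side of (6) nonnegative and the right side negative. This completes (b).

*Part (c).* If $w(b)>\ell(b)$, then $\varphi(x)=(x-b+\epsilon)_+$ violates (6) for small $\epsilon$. The endpoint $a$ is treated in the same way.

Conversely, suppose $w\le\ell$ at both endpoints. If $w-\ell$ is positive at a point of one of the two outer pieces, convexity keeps it positive from that point to the middle piece. On the middle piece it is concave. Hence $\{w>\ell\}$ is empty or is an interval $(t_1,t_2)$.

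In the first case $w=\ell$, since $\int(w-\ell)\,dQ=0$. In the second we use the cut argument of Karlin and Novikoff (1963). Let $A$ be the affine function agreeing with a given convex $\varphi$ at $t_1$ and $t_2$. Then $(\varphi-A)(w-\ell)\le0$ everywhere, while $\int A(w-\ell)\,dQ=0$. This proves (6).

Finally, $\ell\ge0$ at both endpoints if and only if $\mu_s\in\operatorname{kern}(Q)$. $\square$

### A.3 Proof of Proposition 2

An element $u\in\mathcal C$ equals $\varphi^*$ if and only if
$$
\int(w-u)u\,dQ=0
\quad\text{and}\quad
\int(w-u)\varphi\,dQ\le0\ \text{ for all convex }\varphi. \tag{10}
$$

(a) Since $\ell\in\mathcal C$, we have $I_\alpha\le I_\alpha^{\rm par}$. Uniqueness of the projection shows that equality holds if and only if $\varphi^*=\ell$. For $u=\ell$, the first condition in (10) always holds and the second is (6).

(b) Minimize the convex function $A\mapsto\frac12\int A_+^2\,dQ-A(\mu_s)$ over affine $A$. It tends to infinity along every ray $tA$ with $A\ne0$. Indeed, either $A_+\not\equiv0$ on $\mathcal X$, or $A(\mu_s)<0$ because $\mu_s$ is an interior point. A minimizer $L$ therefore exists, and its first-order condition is
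$$
\int AL_+\,dQ=A(\mu_s)\qquad\text{for all affine }A. \tag{11}
$$
This says that $P$ is a probability measure with mean $\mu_s$. If $L'$ also satisfies (11), then
$$
\|L_+-L_+'\|_Q^2\le\int(L_+-L'_+)(L-L')\,dQ=0.
$$
Thus $L=L'$ on a nonempty open set, and hence everywhere.

Under either hypothesis, $F_s$ is supported in $D$; in the first case this follows from Lemma 1. Therefore
$$
\int wL_+\,dQ=L(\mu_s)=\int L_+^2\,dQ,
$$
which is the first condition in (10) for $u=L_+$.

The second condition reads $\int\varphi\,dF_s\le\int\varphi\,dP$. Under the first hypothesis, it follows by integrating Lemma 1 with respect to $F_s$, since $K_P(\mu_s,\cdot)=1$. Under the second, (11) shows that $w-L$ is orthogonal to affine functions on $D$. Also $w=0\le L$ at both ends of $D$. The argument for Proposition 1(c) then applies on $D$.

Hence $\varphi^*=L_+$, and $I_\alpha=\|w\|_Q^2-\|L_+\|_Q^2$ has the stated value. $\square$

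### A.4 Proof of Lemma 2

Write $f_b=\exp(\phi-\kappa|x|^2/2)$ with $\phi$ convex, and let $\Delta_0$ be a bin translated to have centre zero. Up to a positive constant, $b_i/q_{\alpha i}$ is the value at $x=x_i$ of
$$
\int_{\Delta_0}\exp\{\phi(x+t)-\alpha^Tx-\kappa t^Tx-\kappa|t|^2/2\}\,dt.
$$
For each $t$, the integrand is convex in $x$ on the convex hull of the centres. Hence $(b_i/q_{\alpha i})_i\in\mathcal C_k$. The residual of a projection on a convex cone has nonpositive inner product with every element of the cone, so
$$
\sum_ib_ir_{\alpha i}=\sum_iq_{\alpha i}r_{\alpha i}\frac{b_i}{q_{\alpha i}}\le0.\qquad\square
$$

### A.5 Two properties of the binned residual

Put $\|u\|_k^2=k^{-1}\sum_iu_i^2$, and identify each vector with the step function taking the value $u_i$ on $\Delta_i$. Constants $C$ do not depend on $k$. We show that
$$
\|r_{\alpha'}-r_{\alpha''}\|_k\le C|\alpha'-\alpha''|\quad\text{on bounded sets of parameters}, \tag{12}
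$$
and that, for each fixed $\alpha$,
$$
r_\alpha\to R\quad\text{in }L_2(Q). \tag{13}
$$

*Proof of (12).* Use primes for quantities evaluated at $\alpha'$ and $\alpha''$. On a bounded parameter set, $kq_{\alpha i}$ is bounded away from zero and infinity, $ks_i$ is bounded, and $|q_i'/q_i''-1|\le C|\alpha'-\alpha''|$. In particular $\|u'\|_k\le C$, because projection on a cone does not increase the weighted norm.

The two projections satisfy
$$
\sum_i(s_i-q_i'u_i')(u_i''-u_i')\le0,\qquad
\sum_i(s_i-q_i''u_i'')(u_i'-u_i'')\le0.
$$
Adding these gives
$$
\sum_iq_i''(u_i''-u_i')^2\le\sum_i(q_i'-q_i'')u_i'(u_i''-u_i').
$$
By the Cauchy–Schwarz inequality, $\|u''-u'\|_k\le C|\alpha'-\alpha''|$. The ratios $s_i/q_{\alpha i}$ satisfy the same bound, and (12) follows.

*Proof of (13).* Write $u^{(k)}=u_\alpha$. This sequence is bounded in $L_2(Q)$. We first show that each weak limit point $u$ lies in $\mathcal C$.

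Fix $e\in\mathbb R^d$ and choose translation vectors $e_k$ of the grid with $e_k\to e$. For almost every $y$ with $y\pm e_k\in\mathcal X$,
$$
u^{(k)}(y+e_k)+u^{(k)}(y-e_k)\ge2u^{(k)}(y).
$$
Convolve with a smooth probability density $\chi_\epsilon$ supported in the ball of radius $\epsilon$, and pass to the limit. It follows that $u*\chi_\epsilon$ is midpoint convex, and hence convex, at distance greater than $\epsilon$ from the boundary.

Let $x_0$ be the centre of $\mathcal X$. For $t<1$ and small $\epsilon$, the function $x\mapsto(u*\chi_\epsilon)(x_0+t(x-x_0))$ is convex on $\mathcal X$. It tends to $u$ in $L_2$ as first $\epsilon\to0$ and then $t\uparrow1$. Thus $u\in\mathcal C$.

Next, the step densities with bin masses $q_{\alpha i}$ converge uniformly to $q$, and the step functions $s_i/q_{\alpha i}$ converge uniformly to $w$. Comparing $u^{(k)}$ with the competitor $(\varphi(x_i))_i$ gives
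$$
\limsup_k\|w-u^{(k)}\|_Q\le\|w-\varphi\|_Q
$$
for every convex $\varphi$. The upper limit is therefore at most $\|w-\varphi^*\|_Q$. By weak lower semicontinuity and uniqueness of the projection, every weak limit point equals $\varphi^*$. So $w-u^{(k)}$ converges weakly to $R$, and its norm converges to $\|R\|_Q$. The convergence is therefore strong, which gives (13). $\square$

### A.6 Proof of Proposition 3

The first three steps apply to both (a) and (b). In both cases $kf_i$ is bounded away from zero and infinity, and the mean of $F$ tends to the mean of $Q$, where $q=q_\alpha$ and $I_\alpha>0$.

*Step 1: the fitted parameter.* The map $M_k(\alpha')=\sum_iq_{\alpha'i}x_i$ is the gradient of a convex function. The map and its Jacobian converge locally uniformly to the mean and the positive definite covariance of $q_{\alpha'}$. For large $k$, it therefore has an inverse on a fixed neighbourhood of $\mu_Q$, with a Lipschitz constant independent of $k$.

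Put $\alpha^{(k)}=M_k^{-1}(\sum_if_ix_i)$. The likelihood equations read $M_k(\widehat\alpha)=\sum_in_ix_i/\sum_in_i$, so
$$
\alpha^{(k)}\to\alpha,\qquad\widehat\alpha-\alpha^{(k)}=O_P(k^{-1/2}).
$$
Write $r=r_{\alpha^{(k)}}$, $\widehat r=r_{\widehat\alpha}$ and $\sigma_k^2=\sum_if_ir_i^2$. By (12) and (13), $r\to R$ in $L_2$. Hence $\sigma_k$ is bounded away from zero and infinity. The step functions $r^2$ are uniformly integrable, so $\max_ir_i^2=o(k)$.

*Step 2: the centred numerator.* Let
$$
U_k(\alpha')=T^{-1/2}\sum_i(n_i-Tf_i)r_{\alpha'i}.
$$
The logarithm of the characteristic function of $U_k(\alpha^{(k)})/\sigma_k$ at $t$ is $-t^2/2+O(|t|^3T^{-1/2}\max_i|r_i|)$. This variable therefore converges in distribution to $\mathcal N(0,1)$.

Put $\xi_k^2=T^{-1}\sum_i(n_i-Tf_i)^2$, so that $E\xi_k^2=1$. By (12),
$$
|U_k(\alpha')-U_k(\alpha'')|\le C\xi_k\sqrt k\,|\alpha'-\alpha''|,
$$
$$
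E|U_k(\alpha')-U_k(\alpha'')|^2\le C|\alpha'-\alpha''|^2.
$$
Given $B,\epsilon>0$, cover the ball of radius $B/\sqrt k$ around $\alpha^{(k)}$ by an $\epsilon/\sqrt k$-net whose size does not depend on $k$. By the second bound, $U_k-U_k(\alpha^{(k)})$ is $o_P(1)$ on the net. By the first, its supremum in absolute value over the ball is at most $C\epsilon\xi_k+o_P(1)$. Since $B$ and $\epsilon$ are arbitrary,
$$
U_k(\widehat\alpha)=U_k(\alpha^{(k)})+o_P(1).
$$

*Step 3: the denominator.* The variable $T^{-1}\sum_in_ir_i^2$ has mean $\sigma_k^2$ and variance at most $T^{-1}\sigma_k^2\max_ir_i^2\to0$. Since $E\sum_in_i^2=O(k)$, we have $\max_in_i=O_P(\sqrt k)$. By (12),
$$
T^{-1}\sum_in_i(\widehat r_i-r_i)^2\le\frac kT\,\|\widehat r-r\|_k^2\max_in_i=O_P(k^{-1/2}).
$$
Thus $\widehat\sigma^2=T^{-1}\sum_in_i\widehat r_i^2$ satisfies $\widehat\sigma/\sigma_k\to1$ in probability. We conclude that
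$$
\mathcal Z=\frac{U_k(\widehat\alpha)}{\widehat\sigma}+\frac{\sqrt T\sum_if_i\widehat r_i}{\widehat\sigma},
\qquad
\frac{U_k(\widehat\alpha)}{\widehat\sigma}\xrightarrow{d}\mathcal N(0,1). \tag{14}
$$

*Part (a).* Here $f_i=b_i$. By Lemma 2, the second term of $\mathcal Z$ in (14) is nonpositive for every value of $\widehat\alpha$. This proves (a).

*Part (b).* If $\kappa=0$, then $b_i=q_{\alpha i}$. Otherwise the midpoint rule gives $b_i=q_{\alpha i}\{1+O(\rho_k^2)\}$ uniformly in $i$. In both cases $b_i=q_{\alpha i}\{1+o(T^{-1/2})\}$, and Step 1 gives $\widehat\alpha-\alpha=O_P(T^{-1/2})$.

We can write $q_{\alpha i}=q_{\widehat\alpha i}e^{A(x_i)}$, where $A$ is affine and $\sup_{\mathcal X}|A|=O_P(T^{-1/2})$. The cone $\mathcal C_k$ contains all affine vectors, so $\widehat r$ is orthogonal to them with the weights $q_{\widehat\alpha i}$. Therefore
$$
\sum_ib_i\widehat r_i=\sum_iq_{\widehat\alpha i}\widehat r_i\{e^{A(x_i)}-1-A(x_i)\}+o_P(T^{-1/2})=o_P(T^{-1/2}).
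$$
The residual is also orthogonal to $u_{\widehat\alpha}$, so $\sum_is_i\widehat r_i=\sum_iq_{\widehat\alpha i}\widehat r_i^2\to I_\alpha$ in probability. Since $\sigma_k^2\to I_\alpha$, the second term of $\mathcal Z$ in (14) tends in probability to $h\sqrt{I_\alpha}$.

*Part (c).* The case $h=0$ is immediate, so let $h>0$. Take a convex $\varphi$ with $\int\varphi\,dQ=1$, and put $\eta=h/\sqrt T$. The densities $f^{(0)}\propto q\,e^{\eta(\varphi-1)}$ form a regular sequence in $\mathcal F_\kappa$. The alternative density is $f^{(1)}=q\{1+\eta(w-1)\}$, and uniformly on $\mathcal X$,
$$
f^{(1)}/f^{(0)}=1+\eta(w-\varphi)+O(\eta^2).
$$
Consider Poisson processes with intensities $Tf^{(1)}$ and $Tf^{(0)}$. Their log-likelihood ratio is the sum of $\log(f^{(1)}/f^{(0)})$ over the events. Put $\tau=h\|w-\varphi\|_Q$. Under $f^{(0)}$, the mean of this sum tends to $-\tau^2/2$, its variance tends to $\tau^2$, and its higher cumulants tend to zero.

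By the Neyman–Pearson lemma and Le Cam's third lemma, the upper limit of the power is at most $\Phi(\tau-\Phi^{-1}(1-\gamma))$. Since $\int\varphi^*\,dQ=1$ by (10), we may let $\varphi\to\varphi^*$ in $L_2(Q)$. This gives the stated bound. $\square$

### A.7 Proof of Proposition 4

We use two classical consequences of Rolle's theorem (cf. Karlin, 1968). Zeros are counted with multiplicity.

(i) A nonzero element of $V$ has at most $2p-1$ real zeros, because it is a positive function times $\sum_j(c_j+c_j'x)e^{\alpha_jx}$.

(ii) Let $\nu$ be a finite signed measure on $[a,b]$ such that $\prod_{l=1}^n(y-t_l)\,d\nu(y)$ is nonzero and of one sign, for some real $t_l$. Then $\alpha\mapsto\int(q_\alpha/g)\,d\nu$ has at most $n$ real zeros. To see this, multiply by $e^{\psi(\alpha)}$ and apply the $n$ operators $d/d\alpha-t_l$. Each lowers the number of zeros by at most one, and the final function has none.

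If $\nu$ annihilates $V$, the function in (ii) has a double zero at each $\alpha_j$, so necessarily $n\ge2p$.

*The zeros of the kernel.* We have $\int K(x,y)v(y)\,dG(y)=v(x)$ for $v\in V$. The functions $K(a,\cdot)$ and $K(b,\cdot)$ are linearly independent, because $V$ contains $(x-a)q_{\alpha_1}/g$ and $(x-b)q_{\alpha_1}/g$.

Let $v=c_1K(a,\cdot)+c_2K(b,\cdot)$ be a nontrivial combination, and let $\varepsilon_x$ denote the unit mass at $x$. The measure $c_1\varepsilon_a+c_2\varepsilon_b-v\,dG$ annihilates $V$. Apply (ii), taking as the $t_l$ the points $a$, $b$ and the sign changes of $v$ in $(a,b)$. It follows that $v$ has at least $2p-2$ sign changes in $(a,b)$. By (i), it has no multiple zero there.

If $c_1=0$ or $c_2=0$, one endpoint can be omitted from the $t_l$. Hence $K(a,\cdot)$ and $K(b,\cdot)$ each have exactly $2p-1$ zeros, all simple and interior. Since $K(a,a)>0$, this gives $K(a,b)<0$.

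As no nontrivial combination has a multiple zero in $(a,b)$, the Wronskian of the two functions does not vanish there. The ratio $J=K(b,\cdot)/K(a,\cdot)$ therefore has poles at the $y_j$. It is strictly monotone, in the same direction, on each of the $2p$ intervals into which they divide $[a,b]$. The strict inequality $K(a,b)^2<K(a,a)K(b,b)$ gives $J(b)<J(a)<0$.

If $J$ were decreasing, it would take any value in $(J(b),J(a))$ on all $2p$ intervals, contradicting (i). So $J$ is increasing. It has one zero in $(a,y_1)$ and one between each pair of consecutive poles, which is the stated interlacing. Consequently $K(a,x)$ and $K(b,x)$ both have sign $(-1)^{j-1}$ on $(z_j,y_j)$, and they have opposite signs outside the windows.

*The sign in the windows.* Fix $x\in(a,b)$. The measure $\nu=\varepsilon_x-K(x,\cdot)\,dG$ annihilates $V$. Put
$$
\Lambda(\alpha)=\int\frac{q_\alpha}{g}\,d\nu=\frac{q_\alpha(x)}{g(x)}-\int K(x,y)q_\alpha(y)\,dy.
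$$
For $f_b\in\mathcal M(g)$, condition (8) gives $\int K(x,y)\,dF_b(y)=1$. Therefore
$$
\frac{f_b(x)}{g(x)}-1=\int\Lambda\,dH. \tag{15}
$$
As $\alpha\to\pm\infty$, the density $q_\alpha$ concentrates at an endpoint, so
$$
\Lambda(+\infty)=-K(x,b),\qquad\Lambda(-\infty)=-K(x,a). \tag{16}
$$

Let $x\in(z_j,y_j)$. Then $K(x,\cdot)$ has the same sign at both endpoints. Its number of sign changes is even, and so by (i) it is at most $2p-2$. Apply (ii), taking as the $t_l$ these sign changes together with $x$ counted twice. It follows that $\Lambda$ has at most $2p$ zeros.

The zeros of $\Lambda$ are thus exactly the double zeros $\alpha_1,\dots,\alpha_p$. By (16), $\Lambda$ has sign $(-1)^j$ everywhere else. Now (15) gives the inequality on $(z_j,y_j)$, and continuity extends it to $[z_j,y_j]$.

Equality at a point of $(z_j,y_j)$ forces $H$ to be supported on $\{\alpha_1,\dots,\alpha_p\}$. Then $f_b/g-1$ belongs to $V$ and is orthogonal to $V$ by (8), so $f_b=g$.

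*Sharpness.* Outside the windows, (16) shows that $\Lambda$ takes both signs. Fix $\alpha$ and consider
$$
f_\epsilon=\epsilon q_\alpha+\sum_j\pi_j(\epsilon)q_{\alpha_j(\epsilon)}.
$$
The derivatives of $\sum_j\pi_jq_{\alpha_j}$ in its $2p$ parameters, divided by $g$, form a basis of $V$. The Jacobian of the $2p$ equations (8) is therefore invertible. By the implicit function theorem, there are smooth $\pi_j(\epsilon)$ and $\alpha_j(\epsilon)$, starting at $\pi_j$ and $\alpha_j$, for which $f_\epsilon$ satisfies (8).

Since $1\in V$, the function $f_\epsilon$ has mass one, so $f_\epsilon\in\mathcal M(g)$ for small $\epsilon>0$. Because $\Lambda$ has double zeros at the $\alpha_j$, (15) gives
$$
f_\epsilon(x)/g(x)-1=\epsilon\Lambda(\alpha)+O(\epsilon^2).
$$
Both signs therefore occur. $\square$
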